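# EXPOSURE HAS A PRICE: TRAJECTORY LOWER BOUNDS FOR COMPUTATION OVER HISTORY IN TEST-TIME LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interaction among $r$ histories can be buried under responses to fewer histories. In a two-factor linear (DeepLinear) learner with step size $\eta$, the nuisance-to-signal ratio grows like $\eta^{-2(r-1)}$, and a known contrast cancels the lower orders using $2^{r-1}$ reordered trajectories. We ask how much is saved by tuning the contrast to the learner. We consider scalar squared-loss gradient learners, trajectories that use each history at most once, and the limit $\eta\to0$. For every analytic learner of tangent rank at least $r$, combining $m$ equal-step trajectories with key- and query-independent weights leaves a ratio $\Omega(\eta^{-2(r-2\lfloor\log_2m\rfloor)})$ whenever $2\le m<2^{\lceil r/2\rceil}$. Nondegenerate DeepLinear attains this exponent, and in this rank regime exactly $2^{\lceil r/2\rceil}$ trajectories are needed for a bounded ratio. Low dimension permits additional cancellations. We control them by proving that every sufficiently long sequence of complex matrices of a given size has scalar shifts whose ordered product is zero. For $\eta$-independent contrasts that retain the leading interaction, this method gives two further exponential lower bounds. One covers equal-step DeepLinear with key- and query-independent weights, with a rate independent of dimension. The other covers every fixed predictor quadratic in its fast weights, with keys and step multipliers from fixed finite sets, even when the weights depend on the keys.

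## 1 INTRODUCTION

Test-time learners take gradient steps while reading a sequence (Sun et al., 2025). Anonymous (2027) shows that these steps create joint effects of many histories, and that the effects are hard to see. An $r$-history interaction begins no earlier than order $\eta^r$, whereas single histories act at order $\eta$. That work exposes the interaction with a signed sum of $2^{r-1}$ reordered trajectories and leaves the minimality of this number open. For pretrained models, it calibrates the contrast weights to the learner. We ask how far calibration can reduce the number of trajectories.

Four histories illustrate the question. The nested commutator uses eight orders, but

$$1234-2134-1243+2143$$

already cancels everything below $\eta^4$. This cancellation holds for every smooth learner. A particular learner might allow much more, because different orders can produce linearly dependent responses. A lower bound for calibrated contrasts must account for every such dependence. We proceed in three stages:

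$$\boxed{\text{large tangent rank}\longrightarrow\text{fixed dimension}\longrightarrow\text{every DeepLinear dimension.}}$$

**Contributions.** We give (i) a lower bound on the visibility exponent for analytic learners of sufficient tangent rank; (ii) a matching DeepLinear construction; (iii) a vanishing theorem for products of shifted matrices, with lower bounds for quadratic predictors; and (iv) an exponential DeepLinear bound with an absolute rate.

Table 1: **Trajectories needed for a bounded nuisance-to-signal ratio.** Terms are defined in Sections 2 and 4. The last three rows concern $\eta$-independent contrasts that retain the interaction. The last column refers to DeepLinear with $\beta_0\ne0$, using suitable keys in the last two rows.

| Learner | Contrast | Necessary | Achieved |
|---|---|---|---|
| Analytic, tangent rank $\ge r$ | Shared, one step size | $2^{\lceil r/2\rceil}$ | $2^{\lceil r/2\rceil}$ |
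| DeepLinear, any $d\ge2$ | Shared, one step size | $\frac12e^{r/C}$, $C$ absolute | $2^{\lceil r/2\rceil}$ |
| Quadratic, fixed size | Episode-specific, fixed finite key and gate sets | $2^{\Omega(r)}$ | $2^{\lceil r/2\rceil}$ |
| Quadratic, fixed size | Episode-specific, arbitrary gates | $\Omega(r)$ | $r$ |

## 2 VISIBILITY DEPENDS ON A TRAJECTORY BUDGET

Let $f(k;\theta)=f_k(\theta)$ be real analytic on $\mathbb S^{d-1}\times\mathbb R^n$, with $d\ge2$. Fix an initial state $\theta_0$ and $r\ge2$ histories $(k_i,v_i)$, with $v_i\in\{\pm1\}$. History $i$ applies

$$\Phi_i=\mathrm{Id}+\eta X_i,\qquad X_i=(v_i-f_{k_i})\nabla f_{k_i}.$$

A *trajectory* $\pi$ is a nonempty word of distinct letters from $[r]$, so histories may be reordered or omitted. Let $F_\pi$ be the prediction at a query $q$ after running $\pi$ from $\theta_0$. A *contrast of budget $m$* is a sum $\Delta=\sum_\pi c_\pi F_\pi$ with between one and $m$ nonzero real weights.

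Weights never depend on the values $v_i$. A *shared* contrast may depend on the learner and its initialization, but not on the keys or query. An *episode-specific* contrast may depend on those as well.

Write $\Delta=\sum_S\widehat\Delta_S\prod_{i\in S}v_i$. Following Anonymous (2027), the signal and nuisance energies are

$$E=\widehat\Delta_{[r]}^{\,2},\qquad N=\sum_{\varnothing\ne S\subsetneq[r]}\widehat\Delta_S^{\,2}.$$

Bars denote expectations over independent uniform keys and query.

Let $D_kh=\nabla f_k\cdot\nabla h$, and for a word $\tau$ of length $s$ let $D_\tau=D_{k_{\tau_1}}\cdots D_{k_{\tau_s}}$. For $\eta$-independent weights, Appendix A gives

$$\widehat\Delta_S=\eta^{|S|}B_S+O(\eta^{|S|+1}),\qquad B_S=\sum_{\pi\supseteq S}c_\pi\,(D_{\pi|S}f_q)(\theta_0).\tag{1}$$

Here the sum runs over trajectories containing every letter of $S$, and $\pi|S$ is the induced word. The contrast *retains the interaction* if $B_{[r]}\ne0$. For a shared contrast, this means nonzero as a function of keys and query.

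**DeepLinear specialization.** For $f(k;A,w)=w^\top Ak$, put $\beta_0=A_0^\top w_0$ and $H_0=A_0^\top A_0+\|w_0\|^2I$. If $\beta_0\ne0$, a single complete trajectory has $\bar N/\bar E=\Theta(\eta^{-2(r-1)})$ (Anonymous, 2027, Corollary 3.2). This is the exponent we seek to improve.

## 3 AT LARGE TANGENT RANK, DOUBLING THE BUDGET CANCELS AT MOST TWO MORE ORDERS

Define the *tangent rank* $\rho$ and the order $\sigma(m)$ by

$$\rho=\dim\operatorname{span}\{\nabla f_k(\theta_0):k\in\mathbb S^{d-1}\},\qquad \sigma(m)=\max\{1,\,2\lfloor\log_2m\rfloor\}.$$

**Theorem 3.1 (Budgeted visibility barrier).** *Suppose $\sigma(m)<\min\{r,\rho\}$. There are $\kappa,\eta_0>0$, depending only on the learner, $\theta_0$, $r$ and $m$, such that every shared contrast of budget $m$ satisfies*

$$\bar N\ge\kappa\,\eta^{2\sigma(m)}\|c\|^2,\qquad \bar E\le\kappa^{-1}\eta^{2r}\|c\|^2\qquad(0<\eta\le\eta_0).$$

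*In particular, if $\rho\ge r$, keeping $\bar N/\bar E$ bounded requires $m\ge2^{\lceil r/2\rceil}$.*

The bound is uniform in the weights, so it allows recalibration at every step size. It applies to DeepLinear, where $\rho=\operatorname{rank}H_0$. It also applies to $w^\top\mathrm{GELU}(Ak)$, where $\rho\ge d$ whenever $w_0\ne0$.

The proof first finds a few histories whose order distinguishes one trajectory from the rest, in the manner of Mao & Wu (2022). It then shows that the given learner responds to this distinction. The leading response is affine in each value separately, so we can evaluate it near values that the learner already predicts perfectly. There, different orders produce linearly independent products of tangent kernels. Details are in Appendix B.

**Proposition 3.2 (Matching construction).** *For every $m$ there is an $\eta$-independent shared contrast of budget $m$ with $\bar N=O(\eta^{2\min\{\sigma(m),r\}})$ for every learner of Section 2. In DeepLinear it retains the interaction, provided $\beta_0\ne0$ for even $r$ and $H_0\ne0$ for odd $r$.*

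*Under those conditions, take $m=2^{\lceil r/2\rceil}$ and replace $\theta_0$ by $a\theta_0$, with $0<a\le1$. Then $\bar N/\bar E=O(a^4+\eta^2)$ for small $\eta$, uniformly in $a$.*

The construction uses disjoint swaps and at most one three-history block. The exposed term has full support, although it is generally not a single connected Lie bracket. The last clause gives an analogue, at every support, of the small-initialization cubic construction of Anonymous (2027).

**Corollary 3.3 (Exact DeepLinear law).** *Let $\beta_0\ne0$. If $\sigma(m)<\min\{r,d\}$, then over shared contrasts of budget $m$,*

$$\inf_c\ \bar N/\bar E=\Theta\big(\eta^{-2(r-\sigma(m))}\big).$$

*If $d\ge r$, the least budget giving a bounded ratio is exactly $2^{\lceil r/2\rceil}$.*

This follows from the two preceding results, because $\beta_0\ne0$ makes $H_0$ positive definite. For example, with $r=10$ and $d\ge10$, the budget falls from 512 to 32, and no calibration reduces it to 31.

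## 4 FIXED-SIZE QUADRATIC LEARNERS STILL LEAVE LOW-SUPPORT TERMS

For a fixed learner, the rank condition eventually fails as the budget grows. New cancellations then become possible, since matrices of fixed size satisfy polynomial identities (Amitsur & Levitzki, 1950). We therefore use a different argument, based on the requirement that the full interaction survive.

### 4.1 LONG PRODUCTS CAN BE SHIFTED TO ZERO

**Theorem 4.1 (Vanishing shifted products).** *Let $L=(3p^2)^{p^2}$. For any complex $p\times p$ matrices $M_1,\dots,M_L$, there are $t_1,\dots,t_L\in\mathbb C$ such that*

$$(t_1I+M_1)(t_2I+M_2)\cdots(t_LI+M_L)=0.$$

When the matrices are equal, the Cayley–Hamilton theorem gives this with $p$ factors. Unequal matrices can need more: no shifts annihilate the sequence of $2\times2$ matrix units $E_{12},E_{21},E_{12}$.

**Theorem 4.2 (Unavoidable low support).** *Let*

$$P(v)=\sum_{j=1}^m\lambda_j\Big(\prod_{i\in\pi_j}(I+v_iM_{j,i})\Big),$$

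*where each product follows a permutation $\pi_j$ of $[r]$, each $\lambda_j$ is a linear functional, and the complex $p\times p$ matrices $M_{j,i}$ take at most $V$ distinct values. If $P$ is nonconstant, it contains a nonconstant monomial of degree at most*

$$s_p(m,V)=\min\big\{L^2m,\ \ L\big(2+(LV^L)^L\ln m\big)\big\}.$$

The bound does not depend on $r$. To prove it, we take a minimal surviving support and turn its coefficient into a sum of shifted products that is nonzero for every choice of the free shifts. Each short window has a fixed chance of vanishing under random shifts. A whole product therefore survives with exponentially small probability, and exponentially many products are needed to keep the sum nonzero. Both proofs are in Appendix D.

### 4.2 CONSEQUENCES FOR TUNED WEIGHTS AND STEP SIZES

In this subsection, run $j$ may process history $i$ with step $\gamma_{j,i}\eta$. The real *gates* $\gamma_{j,i}$ do not depend on $\eta$ or the values, and gate zero represents omission.

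**Corollary 4.3 (Quadratic predictors).** *Suppose $f$ has degree at most two in $\theta\in\mathbb R^n$, and put $p=\binom{n+2}{2}$. Fix the keys and query. Consider an $\eta$-independent, episode-specific contrast of $m$ gated runs that retains the interaction and uses at most $V$ distinct pairs $(k_i,\gamma_{j,i})$. If $s=s_p(m,V)<r$, then*

$$N/E=\Omega\big(\eta^{-2(r-s)}\big).$$

*Thus a bounded ratio requires $m\ge r/L^2$. For fixed $n$ and $V$, it requires $m\ge2^{\Omega(r)}$.*

The dependence on $V$ is necessary. Run one order $r$ times, using gate $j$ throughout run $j$. By Vandermonde invertibility, choose weights with $\sum_jc_jj^s=0$ for $1\le s<r$ and $\sum_jc_jj^r=1$. This is classical Richardson extrapolation. Taylor expansion gives $N=O(\eta^{2r})$, while $B_{[r]}$ is that of the original trajectory. Hence the linear bound has the correct order for unrestricted gates.

## 5 THE DEEPLINEAR COST IS EXPONENTIAL IN EVERY DIMENSION

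The constants of Section 4 deteriorate with dimension, whereas Section 3 needs the dimension to be large. DeepLinear has enough structure to cover the entire range with one constant.

**Theorem 5.1 (Dimension-free barrier).** *There is an absolute constant $C$ with the following property. Take DeepLinear with any $d\ge2$, hidden width and initialization. Suppose an $\eta$-independent shared contrast of budget $m$, without gates, retains the interaction. If $s=C\ln(2m)<r$, then*

$$\bar N/\bar E=\Omega\big(\eta^{-2(r-s)}\big).$$

*Thus a bounded ratio requires $m\ge\frac12e^{r/C}$.*

The exponent is uniform; the constant hidden in $\Omega$ may depend on the learner and contrast. The proof is in Appendix E.

For $\beta_0\ne0$, Proposition 3.2 and Theorem 5.1 place the cost of such contrasts at $2^{\Theta(r)}$, uniformly in dimension. Extrapolation obtains a bounded ratio with $r$ runs. Access to the step size therefore gives an exponential saving over reordering and deleting histories.

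## 6 RELATED WORK

**Interactions in test-time learning.** Anonymous (2027) supplies the visibility ratio, the DeepLinear pair recurrence and the nested contrasts. That work also characterizes contrasts that cancel for all learners, and notes that a product of two commutators is one of them. Xu (2026) treats the same barrier and measures interactions by sign averaging and nested commutators. Our lower bounds allow cancellations specific to one learner.

**Sparse mixtures and polynomials.** Mao & Wu (2022) show that groups of $\lfloor\log_2k\rfloor+1$ comparisons identify a mixture of $k$ permutations, and that this is optimal. Our halving lemma and disjoint swaps adapt that combinatorics, which we do not claim as new. Arvind et al. (2016) use a related isolation argument for sparse noncommutative polynomials, with matrices whose size grows with the logarithm of the sparsity. Section 3 adds the transfer to a prescribed learner, and Section 4 keeps the matrix size fixed.

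**Sums of branching programs.** The polynomial in Theorem 4.2 is a sum of read-once oblivious branching programs. For general sums of this kind, Gurjar et al. (2015) find low-support monomials after a suitable shift, with bounds exponential in the number of summands. For our narrower class, with identity constant terms and fixed width, no shift is needed. Our bound is linear in the number of summands, and logarithmic over a fixed matrix alphabet. Eliminating summands by substitution is an established method: Shpilka & Volkovich (2015) and Jansen et al. (2009) prove linear bounds for models in which each variable occurs only once per summand.

**Classical mathematical connections.** Theorem 4.1 uses standard facts about generating connected algebraic groups (Borel, 1991). Oregón-Reyes (2020) proves a different vanishing theorem, for long products whose consecutive subproducts are nilpotent. We know of no earlier statement of Theorem 4.1.

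## 7 DISCUSSION AND LIMITATIONS

Calibration can improve constants, and this may matter at a given finite step size. Our results concern small-step exponents at each fixed $r$. The constants in Sections 4 and 5 are very large, so Section 3 is the informative bound at small $r$.

We treat linear contrasts, scalar squared loss and plain gradient steps, and make no claim about native pretrained inference. Repeated histories are also excluded. With repetition, two words can match subsequence counts to any prescribed length (see Guo et al., 2026).

Two questions remain open. We do not know whether the exact budget $2^{\lceil r/2\rceil}$ persists when $d<r$. We also do not know whether equal-step, episode-specific contrasts require exponential budget when all keys are distinct; our bound there is linear.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. The proofs are given in full below and have not been machine-checked.

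## APPENDIX ROADMAP

Appendix A records the expansion used throughout. Appendices B and C prove the results of Section 3. Appendix D proves those of Section 4, and Appendix E proves Theorem 5.1.

## A THE SUBWORD EXPANSION

We use the pullback expansion of Anonymous (2027). Let $W_ih=h\circ\Phi_i-h$. For a trajectory of length $s$,

$$F_\pi=\big((I+W_{\pi_1})\cdots(I+W_{\pi_s})f_q\big)(\theta_0).$$

Let $\mu_\tau$ be the sum of $c_\pi$ over trajectories containing $\tau$ as a subsequence. Expanding the products gives

$$\Delta=\sum_\tau\mu_\tau\,(W_\tau f_q)(\theta_0),\qquad W_\tau=W_{\tau_1}\cdots W_{\tau_{|\tau|}}.\tag{2}$$

By Taylor's formula, $W_ih=\eta\,X_i\cdot\nabla h+\eta^2h'$, where $h'$ is smooth in all arguments, including $\eta$. Iterating gives

$$(W_\tau f_q)(\theta_0)=\eta^{|\tau|}\big(\Lambda_\tau+O(\eta)\big),\qquad \Lambda_\tau=\big((X_{\tau_1}\!\cdot\nabla)\cdots(X_{\tau_{|\tau|}}\!\cdot\nabla)f_q\big)(\theta_0).\tag{3}$$

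The error is uniform over keys, queries and values by compactness.

The term indexed by $\tau$ depends only on values whose letters occur in $\tau$. Moreover, $\Lambda_\tau$ is affine in each of these values, and their product has coefficient $(D_\tau f_q)(\theta_0)$. This proves (1). With gates, the same argument replaces $D_{k_i}$ by $\gamma_{j,i}D_{k_i}$ in run $j$.

## B PROOF OF THE BUDGETED VISIBILITY BARRIER

Write $\sigma=\sigma(m)$.

**Lemma B.1 (Halving).** *Every contrast of budget $m$ has $\mu_\tau\ne0$ for some word with $1\le|\tau|\le\sigma$.*

*Proof.* Start with the trajectories of nonzero weight. While at least two remain, split them into two nonempty classes and keep a smaller class. If their letter sets differ, split by the presence of one letter. Otherwise, split by the order of two letters.

After at most $\lfloor\log_2m\rfloor$ splits, one trajectory $\pi$ remains. Let $S$ contain the letters examined. No other trajectory of nonzero weight has restriction $\pi|S$. If this restriction is empty, every split examined only one letter, and we add a letter of $\pi$ to $S$. In either case $|S|\le\sigma$.

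Hence $c^S(\omega)=\sum_{\pi':\,\pi'|S=\omega}c_{\pi'}$ is nonzero for some nonempty word $\omega$. Let $\tau$ be a longest such word. The marginal $\mu_\tau$ sums $c^S$ over words containing $\tau$ as a subsequence, so $\mu_\tau=c^S(\tau)\ne0$. □

**Lemma B.2 (Independent responses).** *If $\sigma<\rho$, no nontrivial linear combination of the functions $\Lambda_\tau$, $1\le|\tau|\le\sigma$, with constant coefficients is independent of the values for all keys and queries.*

*Proof.* Suppose $\sum_\tau(-1)^{|\tau|-1}a_\tau\Lambda_\tau$ is independent of $v\in\{\pm1\}^r$. Since it is affine in each value, it is independent of $v\in\mathbb R^r$.

*Linearization.* Put $\phi(k)=\nabla f_k(\theta_0)$ and $K(k,k')=\phi(k)\cdot\phi(k')$. Substitute $v_i=f_{k_i}(\theta_0)+u_i$ and $\theta=\theta_0+\xi$. Up to second-order terms in $(u,\xi)$,

$$X_i=(u_i-\phi(k_i)\cdot\xi)\,\phi(k_i).$$

For a word of length $s$, define

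$$K_\tau(y)=K(k_{\tau_1},k_{\tau_2})\cdots K(k_{\tau_{s-1}},k_{\tau_s})\,K(k_{\tau_s},y).$$

Every $X_i$ vanishes at $(u,\xi)=0$. Induction on $s$ therefore shows that the linear part of $(X_{\tau_1}\!\cdot\nabla)\cdots(X_{\tau_s}\!\cdot\nabla)f_q$ is

$$(-1)^{s-1}K_\tau(q)\,\big(u_{\tau_1}-\phi(k_{\tau_1})\cdot\xi\big).$$

Differentiating the assumed relation in $u_i$ now gives

$$\sum_{\tau:\,\tau_1=i}a_\tau K_\tau(q)=0\quad\text{for all keys and queries.}\tag{4}$$

*Removing the last letter.* Fix a word $\omega=\omega_1\cdots\omega_s$ with $1\le s\le\sigma$. Give all letters outside $\omega$ one common variable key $k_*$. Set $a_\tau=0$ for $|\tau|>\sigma$, and for $1\le j\le s$ define

$$G_j(y)=\sum_\tau a_{\tau\omega_{j+1}\cdots\omega_s}K_\tau(y).$$

The sum runs over words that begin with $\omega_1$ and avoid $\omega_{j+1},\dots,\omega_s$. Thus $G_j$ depends only on $y,k_*,k_{\omega_1},\dots,k_{\omega_j}$. Equation (4) gives $G_s\equiv0$.

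Suppose $G_j\equiv0$. The vectors $\phi(k_*),\phi(k_{\omega_1}),\dots,\phi(k_{\omega_j})$ are independent for a dense set of keys. Indeed, their Gram determinant is analytic on a connected manifold, and it is not identically zero because $j+1\le\rho$. For such keys, the functions $K(k_*,\cdot),K(k_{\omega_1},\cdot),\dots,K(k_{\omega_j},\cdot)$ are independent too.

Group the terms of $G_j$ by their last letter. The coefficient of $K(k_{\omega_j},\cdot)$ vanishes on the dense set, and hence everywhere. For $j\ge2$, this coefficient is $G_{j-1}(k_{\omega_j})$. The key $k_{\omega_j}$ occurs nowhere else in $G_{j-1}$, so $G_{j-1}\equiv0$. For $j=1$, the coefficient is $a_\omega$. Descending on $j$ gives $a_\omega=0$. □

*Proof of Theorem 3.1.* Put $b=\max_{1\le|\tau|\le\sigma}\eta^{|\tau|}|\mu_\tau|$. By Lemma B.1, the linear map $c\mapsto(\mu_\tau)_{1\le|\tau|\le\sigma}$ is injective on each coordinate subspace of dimension at most $m$. There are finitely many such subspaces. Hence $b\ge\kappa_1\eta^\sigma\|c\|$ for $\eta\le1$, with $\kappa_1>0$.

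Let $\Pi$ be the orthogonal projection onto nonempty proper value supports, in $L^2$ of keys, query and uniform values. Since $\sigma<r$, we have $\Pi\Lambda_\tau=\Lambda_\tau-\mathbb E_v\Lambda_\tau$ for $1\le|\tau|\le\sigma$. These continuous functions are linearly independent by Lemma B.2. Equations (2) and (3) therefore give

$$\bar N^{1/2}=\|\Pi\Delta\|\ge\kappa_2b-O(\eta b)-O(\eta^{\sigma+1}\|c\|)\ge\tfrac12\kappa_2b$$

for small $\eta$, uniformly in $c$, with $\kappa_2>0$.

Only words of length $r$ contribute to $\widehat\Delta_{[r]}$, so $\bar E=O(\eta^{2r}\|c\|^2)$. Finally, $m<2^{\lceil r/2\rceil}$ implies $\sigma(m)<r$, which gives the last claim. □

## C DEEPLINEAR CONSTRUCTIONS

### C.1 Quadratic observables

Associate a variable $z_0$ with $w$, and variables $z_1,\dots,z_d$ with the columns of $A$. Interpret $z_az_b$ as the inner product of the corresponding vectors. Write $z(k)=\sum_{a=1}^dk_az_a$. Then $f_q=z_0z(q)$, and $D_k$ acts on quadratic forms as the derivation

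$$D_kz_0=z(k),\qquad D_kz(y)=(k\cdot y)z_0.\tag{5}$$

These formulas are linear in $k$, so they extend to all real or complex keys. They give

$$D_yf_q=z(y)z(q)+(y\cdot q)z_0^2,\qquad D_xD_yf_q=(x\cdot y)f_q+(x\cdot q)f_y+2(y\cdot q)f_x.$$

Define $b_\tau$ by $(D_\tau f_q)(\theta_0)=q^\top b_\tau$. We recover the recurrence of Anonymous (2027):

$$b_\varnothing=\beta_0,\quad b_i=H_0k_i,\quad b_{\tau ij}=R_{k_i,k_j}b_\tau,\qquad R_{x,y}=(x\cdot y)I+xy^\top+2yx^\top.\tag{6}$$

### C.2 Proof of Proposition 3.2

*Construction.* Split $1\cdots r$ into consecutive pairs, leaving the first letter alone when $r$ is odd. Put $j=\lfloor\log_2m\rfloor$. Replace $\min\{j,\lfloor r/2\rfloor\}$ pairs $ab$ by $ab-ba$, and expand the concatenation.

If $r$ is odd and $2j>r$, instead use the cubic block $213+312-132-231$ of Anonymous (2027), followed by swaps on all remaining pairs. This takes $2^{(r+1)/2}\le m$ trajectories.

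*Cancellation.* Deleting any letter of a signed block makes that block zero. Hence $\mu_\tau=0$ unless $\tau$ contains every letter of every signed block. The nuisance bound follows from (2) and (3). For $m=1$, it follows because the empty word contributes no nuisance.

*Retention.* We choose keys block by block so that the vector in (6) stays nonzero. For even $r$, start from $\beta_0$. For a lone first letter, choose $H_0k_1\ne0$. For the cubic block, (6) gives

$$b_{213}+b_{312}-b_{132}-b_{231}=H_0\big((k_1\cdot k_2)k_3-(k_2\cdot k_3)k_1\big),$$

so choose $H_0k_3\ne0$ and $k_1=k_2\perp k_3$.

Given a current vector $b\ne0$, put $x=b/\|b\|$. An unswapped pair with keys $x,x$ maps $b$ to $4b$. A swapped pair acts by $R_{x,y}-R_{y,x}=yx^\top-xy^\top$. For a unit vector $y\perp x$, this maps $b$ to $\|b\|y$. Thus $B_{[r]}\not\equiv0$, and $\bar E=\Theta(\eta^{2r})$.

*Small initialization.* Substitute $\theta=a\theta'$. The output gains a factor $a^2$, and the field in the new coordinates is $(v_i-a^2f_{k_i})\nabla f_{k_i}$. At budget $2^{\lceil r/2\rceil}$, only words of length $r$ remain in (2). Therefore

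$$a^{-2}\eta^{-r}\Delta=B_{[r]}\,v_1\cdots v_r+O(a^2+\eta).$$

The order-$\eta^0$ part of the error has no full-support term. Hence $\bar N=O\big(a^4\eta^{2r}(a^4+\eta^2)\big)$ and $\bar E=\Theta(a^4\eta^{2r})$, uniformly in $a\in(0,1]$. □

## D SHIFTED PRODUCTS AND LOW-SUPPORT TERMS

We use three standard facts over $\mathbb C$ (Hartshorne, 1977; Borel, 1991):

1. Polynomial images of constructible sets are constructible (Chevalley's theorem).
2. A dense constructible subset of an irreducible variety contains a nonempty Zariski-open subset.
3. Any $e$ hyperplanes have a common point on a projective variety of dimension $e$.

**Lemma D.1 (Projective shifts).** *Given square matrices $Y_1,\dots,Y_e$ of one size and $e$ linear functionals, there are pairs $(a_i,b_i)\ne(0,0)$ such that every functional vanishes on $\prod_{i=1}^e(a_iI+b_iY_i)$.*

*Proof.* Each equation is multilinear in the pairs. It is therefore trivial or a hyperplane condition on the Segre embedding of $(\mathbb P^1)^e$, which has dimension $e$. □

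Lemma D.1 allows $b_i=0$, which deletes a factor. The main step in proving Theorem 4.1 is to reproduce such deletions using finite shifts.

### D.1 Proof of Theorem 4.1

For an interval $J\subseteq[L]$, let

$$\Omega_J=\Big\{\zeta\prod_{i\in J}(t_iI+M_i):\ \zeta\ne0,\ \text{every factor invertible}\Big\},$$

and let $G_J$ be its Zariski closure in $\mathrm{GL}_p(\mathbb C)$. The set $\Omega_J$ is a polynomial image of a nonempty open subset of affine space. Thus $G_J$ is irreducible, and $\Omega_J$ contains a nonempty open subset of it.

Since $t^{-1}(tI+M_i)\to I$ as $t\to\infty$, we have $G_{J'}\subseteq G_J$ whenever $J'\subseteq J$. For the same reason, $G_J$ contains the nonzero scalar matrices. Hence $1\le\dim G_J\le p^2$.

*A stable interval.* Start with $J=[L]$ and divide it into $3p^2$ equal consecutive parts. If some part has a closure of smaller dimension, replace $J$ by that part and repeat. There are at most $p^2-1$ replacements, so the division is always possible.

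We end with parts $J_1,\dots,J_{3p^2}$ whose closures have the same dimension as $G=G_J$. By irreducibility, all these closures equal $G$.

*The closure is a group.* We have $\Omega_{J_1}\Omega_{J_2}\subseteq G$. Taking closures one factor at a time gives $GG\subseteq G$. For $g\in G$, the set $gG$ is a closed subset of $G$ of full dimension. Thus $gG=G$, and $g^{-1}\in G$.

*Two adjacent parts realize every element.* For $g\in G$, both $\Omega_{J_a}$ and $g\,\Omega_{J_{a+1}}^{-1}$ contain nonempty open subsets of the irreducible variety $G$. They intersect, so

$$\Omega_{J_a}\Omega_{J_{a+1}}=G.\tag{7}$$

*Three parts realize a projective shift.* Group the parts into $p^2$ consecutive triples. Let $Y$ be the last matrix of one triple. Choose shifts making the other factors of its third part invertible, and call their product $g\in G$. By (7), the first two parts can produce a nonzero multiple of $g^{-1}$. The triple then produces a nonzero multiple of $tI+Y$, for any prescribed $t$.

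We can also make the last factor invertible and include it in $g$. The triple then produces a nonzero multiple of $I$. Thus finite shifts realize $aI+bY$, up to a nonzero scalar, for every $(a,b)\ne(0,0)$.

Apply Lemma D.1 to the last matrices of the $p^2$ triples, using the $p^2$ matrix entries as functionals. This makes the product over $J$ zero. The shifts outside $J$ are arbitrary. □

### D.2 Proof of Theorem 4.2

Let $P_S$ be the coefficient of $\prod_{i\in S}v_i$. Choose an inclusion-minimal nonempty $S$ with $P_S\ne0$. Expanding and using minimality,

$$\sum_{j=1}^m\lambda_j\Big(\prod_{i\in\pi_j|S}(t_iI+M_{j,i})\Big)=\sum_{U\subseteq S}P_U\prod_{i\in S\setminus U}t_i=P_S+P_\varnothing\prod_{i\in S}t_i.\tag{8}$$

Fix $i_0\in S$ and set $t_{i_0}=0$. The right side is then $P_S\ne0$. Consequently, no choice of the remaining shifts annihilates all $m$ products.

In each word $\pi_j|S$, choose $\nu=\lfloor|S|/L\rfloor-1$ disjoint windows of $L$ consecutive letters, all avoiding $i_0$. If $\nu\le0$, then $|S|<2L$ and both bounds hold. Assume $\nu\ge1$.

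*Linear bound.* Suppose $\nu>(m-1)L$, and process the products in turn. At each stage, at most $(m-1)L$ shifts have been assigned at earlier stages, so some window is untouched. Annihilate it using Theorem 4.1. This makes all products zero, a contradiction. Hence $\nu\le(m-1)L$, and

$$|S|<L(\nu+2)\le L^2m.$$

*Logarithmic bound.* There are at most $V^L$ matrix sequences of length $L$ over the given alphabet. Choose annihilating shifts for each, and collect their entries in a set $T$. Then $|T|\le LV^L$.

Draw the shifts $t_i$, $i\ne i_0$, independently and uniformly from $T$. Each window vanishes with probability at least $\delta=|T|^{-L}$. Within one product, these events are independent. Some product always survives, so a union bound gives

$$1\le m(1-\delta)^\nu\le me^{-\delta\nu}.$$

Thus $\nu\le\delta^{-1}\ln m$, and $|S|<L(2+\delta^{-1}\ln m)$. □

### D.3 Proof of Corollary 4.3

Each field $\nabla f_k$ is affine in $\theta$. Hence $D_k$ preserves the $p$-dimensional space of polynomials of degree at most two. On its complexification, take

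$$M_{j,i}=\gamma_{j,i}D_{k_i},\qquad \lambda_j(M)=c_j\,(Mf_q)(\theta_0),$$

placing omitted histories at the end with gate zero. Then $P_S=B_S$, and retention makes $P$ nonconstant.

Theorem 4.2 gives $B_S\ne0$ for some $1\le|S|\le s<r$. By (1), $N=\Omega(\eta^{2s})$ and $E=\Theta(\eta^{2r})$. □

## E PROOF OF THE DIMENSION-FREE BARRIER

Call a tuple of keys *annihilable* if some complex shifts make $\prod_i(t_iI+D_{k_i})$ zero on all quadratic forms in $z_0,\dots,z_d$. We need both a window length and a finite set of shifts that do not depend on $d$.

### E.1 Dependence on the Gram matrix

For a tuple of real keys, let $\mathcal U$ be the complex span of $z_0$ and the $z(k_i)$. Let $\mathcal U'$ be the span of the $z(y)$ with $y$ orthogonal to all the keys. By (5), each $D_{k_i}$ preserves $\mathcal U$ and kills $\mathcal U'$. The quadratic forms split into invariant summands

$$\operatorname{Sym}^2\mathcal U\ \oplus\ (\mathcal U\otimes\mathcal U')\ \oplus\ \operatorname{Sym}^2\mathcal U'.\tag{9}$$

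On the second summand, a shifted product acts through $\mathcal U$ alone. On the third, it acts by $\prod_it_i$. Its actions on $\mathcal U$ and $\operatorname{Sym}^2\mathcal U$ are determined, up to isomorphism, by the shifts and the Gram matrix of the keys.

If $d$ exceeds the tuple length, all three summands are present. Shifts that annihilate such a tuple therefore annihilate every real tuple with the same Gram matrix, in any dimension.

### E.2 A fixed window length

Put $d_*=797$.

**Lemma E.1.** *For some $1\le\ell\le796$, there is a nonempty Zariski-open set $\mathcal O\subseteq(\mathbb C^{d_*})^\ell$ of annihilable, linearly independent tuples.*

*Proof.* On linear forms, $D_k$ has rank at most two. For any six real keys, the vanishing of

$$Q=D_{k_1}\Big[\prod_{i=2}^5(a_iI+b_iD_{k_i})\Big]D_{k_6}$$

on linear forms therefore imposes at most four linear conditions on the middle product. Lemma D.1 supplies nonzero pairs that satisfy them.

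Now let the same expression $Q$ act on quadratic forms. It kills the last two summands of (9). Since $\dim\mathcal U\le7$, its rank is at most $28$.

Given $796=6+28^2+6$ real keys, construct such operators $Q$ and $Q'$ from the first and last six. The equation $QMQ'=0$ imposes at most $28^2$ linear conditions on $M$. Lemma D.1, applied to the middle keys, makes the entire product zero. Delete the nonzero scalar factors, for which $b_i=0$, and rescale the others. This leaves a nonempty annihilable subsequence.

For each set of positions, the complex $796$-tuples whose subsequence at those positions is annihilable form a constructible set. These finitely many sets cover the real tuples, which are Zariski dense. One of the sets is therefore dense. If it uses $\ell$ positions, the annihilable $\ell$-tuples are dense and constructible, so they contain a nonempty open set. Intersect that set with the open set of independent tuples. □

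### E.3 A fixed set of shifts

**Lemma E.2.** *There is a finite set $T\subset\mathbb C$ containing zero with the following property. For every $d\ge d_*$, there are bases $\mathcal B_1,\dots,\mathcal B_\ell$ of $\mathbb R^d$ such that every tuple in $\mathcal B_1\times\cdots\times\mathcal B_\ell$ is annihilated by shifts from $T$.*

*Proof.* Choose real bases $\mathcal Y_1,\dots,\mathcal Y_\ell$ of $\mathbb R^{d_*}$ whose Cartesian product lies in $\mathcal O$. This only requires avoiding the zeros of finitely many nonzero polynomials. Fix $y_b\in\mathcal Y_b$. For $\varepsilon>0$, define the bases

$$\mathcal B_b=\mathcal Y_b\cup\{y_b+\varepsilon e_a:d_*<a\le d\}.$$

Every resulting tuple has Gram matrix $\Gamma+\varepsilon^2Z$. Here $\Gamma=Y^\top Y$ for some $Y\in\mathcal Y_1\times\cdots\times\mathcal Y_\ell$, viewed as a matrix, and $Z$ is a symmetric zero–one matrix. These matrices belong to a finite list independent of $d$.

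Each $\Gamma$ is positive definite. For small $\varepsilon$, the real tuple

$$Y\,\Gamma^{-1/2}(\Gamma+\varepsilon^2Z)^{1/2}$$

in $\mathbb R^{d_*}$ has Gram matrix $\Gamma+\varepsilon^2Z$, and it tends to $Y$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough that all these finitely many tuples lie in $\mathcal O$. Choose annihilating shifts for each, and let $T$ contain their entries and zero. Section E.1 transfers these shifts to every $d$. □

### E.4 Proof of Theorem 5.1

Fix a query for which $B_{[r]}$ is a nonzero function of the keys. Each $B_S$ is multilinear in the keys indexed by $S$. It therefore vanishes on unit keys only if it vanishes identically. Represent omitted histories by zero operators, as in Section D.3.

We show that $B_S\not\equiv0$ for some nonempty $S$ with $|S|\le C\ln(2m)$.

*Small dimension.* Suppose $d<d_*$. By multilinearity, $B_{[r]}$ is nonzero at some choice of standard basis keys. Apply Theorem 4.2 on quadratic forms, with $p=\binom{d+2}{2}$ and $V\le d+1$. Both parameters are bounded by absolute constants, which gives the claim.

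*Large dimension.* Suppose $d\ge d_*$. Choose an inclusion-minimal nonempty $S$ with $B_S\not\equiv0$. Identity (8) then holds for every choice of real keys. Fix $i_0\in S$, set $t_{i_0}=0$, and proceed in three steps:

1. Give each $i\in S$ an independent uniform color $\chi(i)\in[\ell]$.
2. As a function of the colors, choose keys $k_i\in\mathcal B_{\chi(i)}$ with $B_S\ne0$. This is possible because a nonzero multilinear form cannot vanish on a product of bases.
3. Independently draw each remaining shift uniformly from $T$.

By (8), at least one of the $m$ shifted products is nonzero in every outcome.

In each product, fix in advance $\nu=\lfloor|S|/\ell\rfloor-1$ disjoint windows of $\ell$ consecutive letters avoiding $i_0$. We may assume $\nu\ge1$, since otherwise $|S|<2\ell$. Call a window *aligned* if its colors read $1,2,\dots,\ell$. Within one product, windows are aligned independently with probability $\ell^{-\ell}$.

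Condition on the colors, and hence on the keys. An aligned window vanishes with probability at least $|T|^{-\ell}$. If it contains no omitted history, this follows from Lemma E.2. Otherwise, it suffices that an omitted history receive shift zero. Disjoint windows use independent shifts.

A product with $g$ aligned windows therefore survives with conditional probability at most $(1-|T|^{-\ell})^g$. Averaging over the colors bounds its survival probability by $(1-\delta)^\nu$, where $\delta=(\ell|T|)^{-\ell}$. A union bound gives $1\le me^{-\delta\nu}$, so

$$|S|<\ell\,(2+\delta^{-1}\ln m).$$

Both $\ell$ and $\delta$ are absolute constants. This proves the claim in every dimension.

Finally, if $s=C\ln(2m)<r$, the support $S$ is proper. Both $B_S$ and $B_{[r]}$ have positive mean square over spherical keys and queries. Equation (1) gives $\bar N=\Omega(\eta^{2s})$ and $\bar E=\Theta(\eta^{2r})$. □
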